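# Rescaled Pigouvian Tolls: Worst-Case Demand Robustness under Common-Exponent BPR Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A road toll usually stays in place after the demand it was designed for has changed. Paul et al. bound the resulting loss through the distance to the Pigouvian toll of the new demand, which is unknown when the toll is set. We give guarantees that are known in advance, together with lower bounds for all nonnegative fixed tolls. Suppose that latencies have BPR form with a common exponent $p\ge1$ and that each origin–destination demand may grow separately by a factor of at most $K$. No nonnegative fixed tolls can guarantee, on all networks, an efficiency ratio below an explicit number $\rho_p(K)$. A multiple of the Pigouvian toll of one rescaled demand attains this ratio on every network when $K$ is at most a threshold $K_p>1$, where $K_1=\infty$ and $K_4>3/2$. The ratio is attained for every $K$ if each path has at most one congestible edge. For affine latencies and demands known to within $\pm\varepsilon$, it equals $4/(4-\varepsilon^2)$. In the remaining cases we determine the optimal worst-case relative loss up to a factor $(p+1)^{1/p}\le2$. We also sharpen the toll-error bound of Paul et al. to its optimal exponent and constant.

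## I. INTRODUCTION

Drivers choose routes without regard to the delay they cause others. Pigouvian tolls remove the resulting inefficiency when demand is known [2]. An operator, however, posts one set of prices for many days of traffic. It needs to know which prices to post and how much they can lose.

Paul et al. [1] study this question for Bureau of Public Roads (BPR) latencies with a common exponent $p$. Their Theorem 1 bounds the social-cost gap by terms of order $\delta^{1+1/p}$ and $\delta^{2/p}$, where $\delta$ is the distance from the current Pigouvian toll. Their Theorem 2 applies this bound to a base-demand Pigouvian toll with a curvature surcharge, and gives a condition under which the surcharge lowers the bound. As they point out, that condition cannot be tested at the base demand and does not imply a lower realized cost. Their stated objective is the worst efficiency ratio over a set of demands, and its best achievable value is left undetermined.

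The closest other result is due to Colini-Baldeschi, Klimm and Scarsini [4]. For these latencies, they construct tolls that are optimal at every demand, provided that subsidies are allowed. Nonnegative tolls suffice on acyclic networks but can fail once there are directed cycles, and any two-way street creates such a cycle. Robust pricing models [5], [6] optimize tolls numerically for a given network, and [7] computes worst-case demands. We know of no earlier tight bound for nonnegative tolls on general networks in terms of the demand uncertainty.

We obtain such bounds with a *rescaled Pigouvian toll*, which requires one system-optimum computation. The analysis starts from the variational-inequality argument of [8]. The function $G$ below comes from price-of-anarchy bounds for altruistic or biased users [9], [10], and scaling a marginal-cost toll to balance two extremes appears in [11] for unknown toll sensitivities. In those models the toll follows the current flow. Here it is fixed, and a small demand shift can empty an edge, so the toll error cannot be controlled edge by edge. We control it in aggregate by a monotonicity inequality of the type used in [12]. That inequality enters through a multiplier, as in the primal–dual analyses [13], [14].

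**Contributions.** All results assume a common BPR exponent and allow each demand to grow by a factor of at most $K$. *(1) Limits:* No nonnegative fixed tolls guarantee a ratio below $\rho_p(K)$, even on planar networks with one destination. As $K\to\infty$, this bound tends to the untolled price of anarchy. *(2) Optimality:* A rescaled Pigouvian toll attains $\rho_p(K)$ if $K\le K_p$, or if each path has at most one congestible edge. The first case covers all $K$ for $p=1$ and demand errors of $\pm20\%$ for $p=4$. *(3) Approximation:* For all $p$ and $K$, a rescaled toll comes within a factor $(p+1)^{1/p}$ of the optimal worst-case relative loss. *(4) Efficiency:* At a fixed demand, and with all edges congestible as in [1], we remove the $\delta^{2/p}$ term from [1, Thm. 1] and find the best constant.

## II. PRELIMINARIES

### A. Networks and Equilibria

A network is a finite directed graph with edge set $\mathcal E$ and finitely many origin–destination (OD) pairs. A flow is feasible for a demand vector $d>0$ if it routes each OD demand on simple paths. We write $f=(f_e)$ for its edge flows. Edge $e$ has latency $\ell_e(f_e)$, and $\mathbf C(f)=(\ell_e(f_e))_e$.

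**Definition 1 (Tolled equilibrium).** A feasible flow $f$ is an *equilibrium* under the toll $\tau\in\mathbb R^{\mathcal E}$ if it uses only shortest paths for the edge lengths $\mathbf C(f)+\tau$. Equivalently,
$$\langle \mathbf C(f)+\tau,\ z-f\rangle\ge0\quad\text{for every feasible } z.\tag{1}$$

### B. Social Cost and Pigouvian Tolls

The social cost is $\mathcal J(f)=\sum_e f_e\ell_e(f_e)$, and $f^\star(d)$ denotes a minimizer at demand $d$. The Pigouvian toll is $\tau_e^\star(d)=f_e^\star\ell_e'(f_e^\star)$. For the latencies considered here, equilibria exist, $\tau^\star(d)$ is unique, and $f^\star(d)$ uses only shortest paths for $\nabla\mathcal J(f^\star)=\mathbf C(f^\star)+\tau^\star(d)$ [2].

## III. PROBLEM STATEMENT AND SOLUTION APPROACH

**Problem Statement.** Given a base demand $d_0$ and a number $K>1$, let
$$\mathcal D_K=\{d:\ d_0\le d\le Kd_0\},$$
with inequalities taken componentwise. This set includes both targeted and uniform growth. Relative errors of $\pm\varepsilon$ around a forecast correspond to $\varepsilon=(K-1)/(K+1)$.

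Following [1], the *efficiency ratio* $\eta_K(\tau)$ is the least $\eta\ge1$ such that $\mathcal J(f)\le\eta\,\mathcal J(f^\star(d))$ for every $d\in\mathcal D_K$ and every equilibrium $f$ at $d$ under $\tau$. We call $1-1/\eta_K(\tau)$ the *relative loss*. Our aim is to determine
$$\eta_p^\star(K):=\sup_{\text{instances}}\ \inf_{\tau\ge0}\ \eta_K(\tau),$$
where an instance consists of a network, BPR latencies of exponent $p$, and $d_0$. The toll may depend on $K$ and on the whole instance.

**Definition 2 (Rescaled Pigouvian toll).** For $\theta,u>0$, set
$$\tau^{\theta,u}:=\lambda\,\tau^\star(c\,d_0),\qquad \lambda=\frac{(p+1)u}{p(1+u)},\qquad c^p=\frac{\theta}{p\lambda}.$$

This toll is nonnegative. Our choices of $\theta$ and $u$ will depend only on $p$ and $K$.

**The loss function.** Put $q=1/p$ and $G_0=p(p+1)^{-1-q}<1$. For $v\ge0$, define
$$G(v):=\max_{s\ge0}\{s-s^{p+1}+v(s-1)\}=G_0(1+v)^{1+q}-v.\tag{2}$$
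The maximizer is $s(v)=\big(\frac{1+v}{p+1}\big)^q$, and $G'(v)=s(v)-1$. Thus $G$ is strictly convex, with $G(p)=G'(p)=0$ and $G(0)=G_0$. The argument $v$ represents the ratio of an edge's toll to its congestion delay, whose Pigouvian value is $p$. The worst-case untolled price of anarchy is $\mathrm{PoA}_p=1/(1-G_0)$ [3].

**The balanced pair.** Each level $\zeta\in(0,G_0)$ is attained by $G$ at two points $r<p<R$. The ratio $R/r$ increases continuously from $1$ to $\infty$ with $\zeta$. Hence there is a unique *balanced pair* with
$$R=K^pr,\qquad G(r)=G(R)=:\zeta_K.\tag{3}$$
Its level is $\zeta_K=\min_{v\ge0}\max\{G(v),G(K^pv)\}$. Define
$$\rho_p(K):=\frac1{1-\zeta_K}.$$
Finally, set
$$\phi(v)=pv^{1-q}G'(v),\qquad w_K=\frac{\phi(R)-\phi(r)}{R-r},\qquad K_p=\sup\{K>1: w_K\ge G_0\}.$$

## IV. THEORETICAL ANALYSIS

The first assumption below holds throughout. The second is used only where stated.

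**(A1) Common exponent:** $\ell_e(x)=a_e+\beta_ex^p$, with $a_e,\beta_e\ge0$ and a real number $p\ge1$.

**(A2) One bottleneck per path:** Every OD path contains at most one *congestible* edge, that is, an edge with $\beta_e>0$.

### A. Sensitivity to Demand

We first relate the equilibrium at an unknown demand to a known reference flow.

**Proposition 1 (Aggregate sensitivity).** *Let $\tau=\tau^{\theta,u}$ and $y=f^\star(cd_0)/c$, so that $\tau_e=\theta\beta_ey_e^p$. Let $f$ be an equilibrium under $\tau$ at some $d\in\mathcal D_K$.*

*(i) There is a vector $\hat f$ with $f/K\le\hat f\le f$ such that*
$$\sum_e\beta_e\,(uf_e^p-\theta y_e^p)(\hat f_e-y_e)\le0.\tag{4}$$

*(ii) If (A2) holds and $u=\theta$, then $f_e\ge y_e$ on every congestible edge.*

*Proof.* (i) The flow $y$ is feasible for $d_0$. It uses only shortest paths for the marginal costs
$$m_e=a_e+(p+1)c^p\beta_ey_e^p=a_e+\tau_e+(\theta/u)\beta_ey_e^p.$$
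For each OD pair $i$, multiply its path flows in $f$ by $d_{0,i}/d_i\in[1/K,1]$, and call the result $\hat f$. Then $\hat f$ is feasible for $d_0$ and $f/K\le\hat f\le f$. It still uses only shortest paths for $\mathbf C(f)+\tau$. Therefore
$$\langle\mathbf C(f)+\tau,\hat f-y\rangle\le0\le\langle m,\hat f-y\rangle.$$
Subtracting and multiplying by $u$ gives (4).

(ii) Now $m=\mathbf C(y)+\tau$. For a path $P$, put $\Delta(P)=\sum_{e\in P}\beta_e(f_e^p-y_e^p)$. If an OD pair uses $P$ in $f$ and $Q$ in $y$, the two shortest-path conditions give $\Delta(P)\le\Delta(Q)$.

Let $N=\{e:\beta_e>0,\ f_e<y_e\}$. By (A2), $\Delta(P)<0$ exactly when $P$ meets $N$. So an OD pair that sends any flow through $N$ in $y$ sends all of its flow through $N$ in $f$. Each path meets $N$ at most once and $d\ge d_0$, so $\sum_{e\in N}f_e\ge\sum_{e\in N}y_e$. This forces $N=\emptyset$. ∎

Inequality (4) needs no lower bound on any edge flow, and the set of used paths may change with the demand.

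### B. Efficiency Guarantees

Before applying (4), we sharpen the fixed-demand bound of [1].

**Theorem 1 (Sharp gap from toll error).** *Suppose that all $\beta_e>0$. Fix a demand, and let $f$ be an equilibrium under any toll $\tau$. Then*
$$\mathcal J(f)-\mathcal J(f^\star)\le p\,E,\qquad E:=\sum_e\beta_e^{-q}\,|\tau_e-\tau_e^\star|^{1+q}.$$
*The constant $p$ cannot be lowered. No bound $C\|\tau-\tau^\star\|^\alpha$, with $C$ depending only on $p$ and $(\beta_e)$, holds with $\alpha>1+q$.*

*Proof.* Write $z=f^\star$, and set
$$A=\langle\nabla\mathcal J(z),f-z\rangle\ge0,\qquad S=\sum_e\beta_e(f_e^p-z_e^p)(f_e-z_e).$$
As in [1], superadditivity of $x^p$ gives $S\ge\sum_e\beta_e|f_e-z_e|^{p+1}$. By (1) and Hölder's inequality,
$$A+S\le\langle\tau-\tau^\star,z-f\rangle\le E^{p/(p+1)}S^{1/(p+1)}.$$
Hence $S\le E$, and then $A+S\le E$.

For scalars $x,t\ge0$,
$$x^{p+1}-t^{p+1}-(p+1)t^p(x-t)\le p(x^p-t^p)(x-t).$$
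Indeed, the difference of the two sides is $x[(p-1)x^p+t^p-px^{p-1}t]$, which is nonnegative by the AM–GM inequality. Summing with weights $\beta_e$ gives $\mathcal J(f)-\mathcal J(z)\le A+pS\le pE$.

For sharpness, route a demand $d$ over two parallel edges with latencies $x^p$ and $(p+1)d^p+\beta x^p$. Then $f^\star=(d,0)$ and $\tau^\star=(pd^p,0)$. The toll $((p+1+\beta)d^p,0)$ induces the flow $(0,d)$. The gap is $(p+\beta)d^{p+1}$, while $E=(1+\beta)^{1+q}d^{p+1}$. Letting $\beta\to0$ proves the claim about the constant. Letting $d\to0$ with $\beta$ fixed proves the claim about the exponent. ∎

By Hölder's inequality, $E$ is at most the $\delta^{1+1/p}$ term of [1, Thm. 1]. Theorem 1 still involves the toll of the realized demand. The next result removes this dependence.

**Definition 3 (Certificate).** A tuple $(\theta,u,w,\zeta)$ with $\theta,u,w>0$ is a *certificate* if
$$G(v)\le\zeta+w(v-u)(v^q-b^q)\quad\text{for all } v\ge0,\ \ b\in\{\theta K^{-p},\theta\}.\tag{5}$$

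**Proposition 2 (From certificates to realized cost).** *If $(\theta,u,w,\zeta)$ is a certificate, then every equilibrium $f$ under $\tau^{\theta,u}$ at any $d\in\mathcal D_K$ satisfies*
$$\mathcal J(f)-\mathcal J(f^\star(d))\le\zeta\sum_e\beta_ef_e^{p+1}\le\zeta\,\mathcal J(f).$$
*If (A2) holds and $u=\theta$, it suffices that (5) holds for $0\le v\le\theta$.*

*Proof.* Let $z=f^\star(d)$, and take $y$ and $\hat f$ from Proposition 1. Adding (1) to the gap cancels the terms in $a_e$:
$$\mathcal J(f)-\mathcal J(z)\le\sum_e\beta_eT_e,\qquad T_e:=f_e^pz_e-z_e^{p+1}+\theta y_e^p(z_e-f_e).$$

Suppose that $f_e>0$. Set $v=\theta(y_e/f_e)^p$ and $b=\theta(\hat f_e/f_e)^p\in[\theta K^{-p},\theta]$. Taking $s=z_e/f_e$ in (2) gives $T_e\le f_e^{p+1}G(v)$. Condition (5) is affine in $b^q$, so it also holds for this $b$. Thus
$$T_e\le\zeta f_e^{p+1}+w\theta^q(uf_e^p-\theta y_e^p)(\hat f_e-y_e).\tag{6}$$
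This scalar inequality extends to $f_e=\hat f_e=0$ by continuity. Multiply it by $\beta_e$, sum over the edges, and apply (4). The last inequality of the claim holds because $\zeta\ge G(u)\ge0$.

Under (A2) with $u=\theta$, Proposition 1(ii) gives $v\le\theta$ on every congestible edge with $f_e>0$. On a congestible edge with $f_e=0$ it gives $y_e=0$, and (6) is immediate. ∎

Designing a toll for all networks is thereby reduced to two inequalities in one variable.

### C. Construction of Certificates

**Lemma 1 (Secant rule).** *Let $H\ge G$ be continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$. Suppose that $R=K^pr>0$, $H(r)=H(R)=\zeta$, and $H'(r)<0<H'(R)$. Let $w(v-u)$ be the affine function that agrees with $pv^{1-q}H'(v)$ at $r$ and $R$. If*
$$H''(v)\le wq(1+q)v^{q-1}\quad\text{for all }v>0,$$
*then $(R,u,w,\zeta)$ is a certificate.*

*Proof.* The signs of $H'$ give $w>0$ and $r<u<R$. For $b\in\{r,R\}$, let
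$$F(v)=\zeta+w(v-u)(v^q-b^q)-H(v).$$
Then $F(b)=0$ and $F'(b)=wq(b-u)b^{q-1}-H'(b)=0$. Moreover,
$$F''(v)=wq(1+q)v^{q-1}+wuq(1-q)v^{q-2}-H''(v),\tag{7}$$
which is nonnegative by hypothesis. Hence $F\ge0$, and (5) follows from $H\ge G$. ∎

Since $G''(v)=G_0q(1+q)(1+v)^{q-1}$, the lemma applies to $H=G$ whenever $w_K\ge G_0$. We next show that this holds on an interval of values of $K$.

**Lemma 2 (Threshold).** *The slope $w_K$ is continuous and nonincreasing in $K$. Moreover, $K_p>1$ for all $p\ge1$, $K_1=\infty$, and $K_4>3/2$.*

*Proof.* Using $s'=qs/(1+v)$ and $s''=-(1-q)s'/(1+v)$, we find
$$\frac{\phi''(v)}{s'(v)}=(p-1)\,v^{-q}\,\frac{\chi(v)}{v},\qquad \chi(v):=(p+1)^q(1+v)^{1-q}-\frac1{1+v}.$$
The function $\chi$ is positive and concave on $[0,\infty)$, so $\chi(v)/v$ is positive and nonincreasing. Therefore $\phi'(v)=\Theta(s(v))$ for a concave function $\Theta$.

The slope $w_K$ is the mean of $\Theta(s(v))$ over $[r,R]$. The mean of $s(v)$ over this interval is $1$, because $G(r)=G(R)$. Bounding $\Theta$ below by its chord on $[s(r),s(R)]$ gives
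$$w_K\ge\frac{G'(R)\,\phi'(r)+|G'(r)|\,\phi'(R)}{G'(R)+|G'(r)|}.$$
Parametrize the balanced pair by its level $\zeta$, which increases with $K$. Then $dR/d\zeta=1/G'(R)$ and $dr/d\zeta=-1/|G'(r)|$, so
$$(R-r)\frac{dw_K}{d\zeta}=\frac{\phi'(R)-w_K}{G'(R)}+\frac{\phi'(r)-w_K}{|G'(r)|}\le0.$$

As $K\downarrow1$, we have $w_K\to\phi'(p)=(1+q)^qG_0>G_0$. Hence $K_p>1$. For $p=1$, we have $\phi(v)=(v-1)/2$, so $w_K=1/2>G_0=1/4$ for every $K$.

For $p=4$ and $K=3/2$, the function $G(r)-G(81r/16)$ changes sign on $[1.386,1.387]$. On this interval $\phi(R)>2.16$, $\phi(r)<-0.86$, and $R-r<5.64$. Thus $w_K>0.535>G_0=0.53499\ldots$ ∎

Beyond the threshold we use the following elementary fact.

**Lemma 3 (One concave piece).** *Let $F$ be continuous on a closed interval $I$ and $C^2$ in its interior. Suppose that $F(v_0)=0$ at an endpoint $v_0$, and that $F(v_1)=F'(v_1)=0$ at an interior point $v_1$. If $\{F''<0\}$ is empty or is an interval with endpoint $v_0$, then $F\ge0$ on $I$.*

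*Proof.* If $v_1$ were in the closure of $\{F''<0\}$, strict concavity would give $F(v_0)<0$. So $v_1$ lies in the convex piece, and $F\ge0$ there. On the concave piece, $F$ is nonnegative at both ends and hence throughout. ∎

### D. Demand Robustness

**Theorem 2 (Robustness of the rescaled toll).** *Assume (A1), and let $K>1$. In each case below there are explicit $\theta,u$, depending only on $p$ and $K$, for which $\tau=\tau^{\theta,u}$ has the stated property.*

*(i) If $K\le K_p$, then $\eta_K(\tau)\le\rho_p(K)$ on every instance.*

*(ii) For every $K$, $\eta_K(\tau)\le\rho_p(K)$ on every instance satisfying (A2).*

*(iii) For every $K$ and every instance,*
$$1-\frac1{\eta_K(\tau)}\le\min\big\{(p+1)^{q}\zeta_K,\ \ G_0-\gamma_pK^{-p}\big\},$$
*where $\gamma_p>0$ depends only on $p$.*

*Proof.* In each case we verify the hypothesis of Proposition 2. Let $(r,R)$ be the balanced pair (3).

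(i) Lemma 2 gives $w_K\ge G_0$. Lemma 1 with $H=G$ then gives a certificate of level $\zeta_K$, with
$$\theta=R,\qquad u=R-\phi(R)/w_K.$$

(ii) Take $\theta=u=R$ and $w=\phi(r)/(r-R)>0$. For $v\le R$, the right side of (5) is nondecreasing in $b$, so we need only treat $b=r$. The function
$$F(v)=\zeta_K+w(v-R)(v^q-r^q)-G(v)$$
satisfies $F(r)=F'(r)=F(R)=0$. By (7) with $H=G$,
$$p\,v^{1-q}F''(v)=(1+q)\Big[w-G_0\Big(\frac v{1+v}\Big)^{1-q}\Big]+\frac{(1-q)wR}{v},$$
which is nonincreasing in $v$. Lemma 3 with $v_0=R$ gives $F\ge0$ on $[0,R]$.

(iii) We give one certificate for each term and use the better of the two. For the first term, let
$$H(v)=\frac p{p+1}+Bv^{1+q}-v,\qquad B=\frac{p^{1-q}}{p+1}.$$
Jensen's inequality for $x^{1+q}$ at the points $1$ and $v/p$, with weights $\frac1{p+1}$ and $\frac p{p+1}$, gives $G\le H$. The function $F=(p+1)^qG-H$ has $F(0)=F(p)=F'(p)=0$, and $v^{1-q}F''(v)$ is nondecreasing. Lemma 3 with $v_0=0$ therefore gives $H\le(p+1)^qG$.

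Like $G$, the function $H$ is strictly convex with minimum $0$ at $p$. It has its own balanced pair $(r_1,R_1)$, whose level is
$$\min_{v\ge0}\max\{H(v),H(K^pv)\}\le(p+1)^q\zeta_K.$$
The equation $H(r_1)=H(R_1)$ reads $B=(R_1-r_1)/(R_1^{1+q}-r_1^{1+q})$. Also,
$$(R_1^{1-q}-r_1^{1-q})(R_1^{1+q}-r_1^{1+q})=R_1^2+r_1^2-(K+K^{-1})R_1r_1\le(R_1-r_1)^2.$$
The slope in Lemma 1 therefore satisfies
$$w=(p+1)B-p\,\frac{R_1^{1-q}-r_1^{1-q}}{R_1-r_1}\ge B.$$
Since $H''(v)=Bq(1+q)v^{q-1}$, Lemma 1 applies.

For the second term, put $g=|G'(0)|$ and choose
$$w=G_0,\qquad\theta^q=\frac g{2G_0},\qquad b_0=\theta K^{-p},\qquad u=p\,\theta^qb_0^{1-q}.$$
The function $G(v)-G_0v^{1+q}$ is concave, so it is at most $G_0-gv$. Concavity of $v^q$ gives $u(v^q-b_0^q)\le\theta^q(v-b_0)$. Hence, for $b\in[b_0,\theta]$,
$$\begin{aligned}G(v)-G_0(v-u)(v^q-b^q)&\le G_0-gv+G_0\theta^qv+G_0u(v^q-b_0^q)\\&\le G_0-G_0\theta^qb_0.\end{aligned}$$
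This is a certificate with $\gamma_p=g\theta/2$. ∎

The bounds in (i) and (ii) cannot be improved by any nonnegative toll, however it is computed.

**Theorem 3 (Lower bound for all nonnegative tolls).** *Let $p\ge1$, $K>1$, and $\rho<\rho_p(K)$. There is a planar single-destination instance satisfying (A1) on which $\eta_K(\tau)>\rho$ for every $\tau\ge0$. It can be chosen either to satisfy (A2) or to have all $a_e,\beta_e>0$.*

*Proof.* Put $a=K^p-1$ and fix $\xi\in\{0,1/n\}$. There are $n$ origins, each with base demand $1$, together with a hub and a destination. Each origin has an *exit* edge to the destination, with latency $\xi+x^p$. It is also joined to the hub in both directions by edges with latency $a/2+\xi x^p$. A driver either takes the local exit or passes through the hub to another exit. The graph is planar. The choice $\xi=0$ gives (A2), and $\xi=1/n$ gives positive coefficients.

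Let $(r,R)$ be the balanced pair. Since $s(r)<1<s(R)$, there is $\pi\in(0,1)$ with
$$\mu:=\pi K(1-s(r))=(1-\pi)(s(R)-1).$$
Given $\tau\ge0$, write $\tau_i$ for the toll on exit $i$. Let $U$ consist of the $\lfloor\pi n\rfloor$ origins with the lowest exit tolls, with ties broken arbitrarily. Set $d_i=K$ on $U$ and $d_i=1$ elsewhere.

*Equilibrium cost.* Let $f$ be an equilibrium with exit loads $x_i$, and put $\psi_i=x_i^p+\tau_i$. If origin $i$ uses exit $j\ne i$, then $\psi_i\ge\psi_j+a$, because the tolls on hub edges are nonnegative.

These transfers form an acyclic flow on $\{1,\dots,n\}$ with net outflow $d_i-x_i$ at $i$. Decompose it into paths, each running from some $i$ with $x_i<d_i$ to some $j$ with $x_j>d_j$. The ends of such a path satisfy
$$d_i^p+\tau_i>\psi_i\ge\psi_j+a>d_j^p+\tau_j+a.$$
Since $d_i^p-d_j^p\le a$, we get $\tau_i>\tau_j$. So no path starts in $U$ and ends outside $U$, which implies $\sum_{i\in U}(x_i-d_i)\ge0$. By convexity and $\sum_ix_i=\sum_id_i$,
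$$\mathcal J(f)\ge\sum_ix_i^{p+1}\ge\sum_id_i^{p+1}+(p+1)a\sum_{i\in U}(x_i-d_i)\ge n\,(Y-o(1))$$
as $n\to\infty$, where $Y=\pi K^{p+1}+1-\pi$.

*Optimal cost.* Let each origin in $U$ keep $Ks(r)$ units on its own exit and spread the rest evenly over the exits outside $U$. Let all other origins use their own exits. This flow costs $n(Z+o(1))$, where
$$Z=\pi(Ks(r))^{p+1}+(1-\pi)s(R)^{p+1}+a\mu.$$
By (2),
$$G(v)=1-s(v)^{p+1}+(1+v)(s(v)-1).$$
Multiply this identity by $\pi K^{p+1}$ at $v=r$ and by $1-\pi$ at $v=R$, and add. The last terms contribute $-(K^p+R)\mu+(1+R)\mu=-a\mu$. Hence $\zeta_KY=Y-Z$, that is, $Y/Z=\rho_p(K)$.

Neither error term depends on $\tau$, so a sufficiently large $n$ proves the claim. ∎

**Corollary 1 (Best achievable robustness).** *Under (A1):*

*(i) $\eta_p^\star(K)=\rho_p(K)$ for $K\le K_p$. Over instances satisfying (A2), the same equality holds for every $K$.*

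*(ii) For $p=1$ and every $K$, with $\varepsilon=(K-1)/(K+1)$,*
$$\eta_1^\star(K)=\frac4{4-\varepsilon^2}.$$
*This guarantee is attained by the ordinary Pigouvian toll at the harmonic-mean demand $\frac{2K}{K+1}d_0$.*

*(iii) For all $p$ and $K$, we have $\zeta_K\le1-1/\eta_p^\star(K)\le(p+1)^q\zeta_K$. For fixed $p$,*
$$\eta_p^\star(K)-1\sim\frac{p^3(K-1)^2}{8(p+1)}\quad(K\downarrow1),\qquad \mathrm{PoA}_p-\eta_p^\star(K)=\Theta(K^{-p})\quad(K\to\infty).$$

*Proof.* Part (i) and the first claim of (iii) combine Theorems 2 and 3.

For $p=1$, we have $G(v)=(v-1)^2/4$. Thus $r=1-\varepsilon$, $R=1+\varepsilon$, and $\zeta_K=\varepsilon^2/4$. The parameters of Theorem 2(i) are $\theta=R$ and $u=1$, so $\lambda=1$ and $c=2K/(K+1)$.

As $K\downarrow1$, we have $R-p\sim p-r\sim p^2(K-1)/2$. Since $G''(p)=1/(p(p+1))$, the first asymptotic formula follows from (i). For the second, convexity gives $\zeta_K\ge G_0-|G'(0)|RK^{-p}$, and $R$ is bounded because $G(R)<G_0$. Theorem 2(iii) supplies the matching estimate. ∎

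Letting $K\to\infty$ shows that nonnegative demand-independent tolls cannot improve the worst-case price of anarchy on general networks. With subsidies, or on acyclic networks, the achievable ratio is $1$ [4].

**Corollary 2 (Comparison with base-demand tolls).** *For every $p\ge1$ and $K>1$, there is an instance on which both $\tau^\star(d_0)$ and the curvature-augmented toll of [1] have relative loss at least $G(pK^{-p})$. This exceeds $\zeta_K$, and $G(pK^{-p})/\zeta_K\to4$ as $K\downarrow1$.*

*Proof.* Take two parallel edges with latencies $x^p$ and $K^p+p$, and let $d_0=1$. Then $\tau^\star(d_0)=(p,0)$. The surcharge of [1] applies only to edges of negative Forman–Ricci curvature. Here that curvature is $2$, so the surcharge vanishes.

At demand $K$, sending all traffic over the first edge is an equilibrium with cost $K^{p+1}$. By (2), the optimal cost is $K^{p+1}(1-G(pK^{-p}))$. Since $pK^{-p}<r$, the relative loss exceeds $\zeta_K$. Finally, $p-pK^{-p}\sim2(p-r)$ as $K\downarrow1$, which gives the factor $4$. ∎

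For $K\le K_p$, the rescaled toll therefore has a strictly smaller worst-case realized ratio than either base-demand toll.

## V. NUMERICAL EVALUATION

**Setup.** Table I evaluates the bounds for the standard exponent $p=4$, for which $\mathrm{PoA}_4\approx2.151$ and $K_4\approx1.53$. The entries are worst cases over all networks. No benchmark experiments were run.

**Table I.** Efficiency ratios and toll parameters for $p=4$, rounded to three decimals.

| $K$ | Lower bound, any $\tau\ge0$ | Guarantee of $\lambda\tau^\star(cd_0)$ | $\lambda$ | $c$ | Lower bound, base-demand tolls |
|---|---|---|---|---|---|
| 1.25 | 1.079 | 1.079 | 0.982 | 1.101 | 1.191 |
| 1.5 | 1.251 | 1.251 | 0.937 | 1.170 | 1.466 |
| 2 | 1.623 | 1.629 | 0.784 | 1.270 | 1.842 |
| 3 | 1.998 | 2.018 | 0.417 | 1.468 | 2.078 |

**Beyond the threshold.** The first two rows use Theorem 2(i). The last two use Proposition 2 with $w=0.535$ and
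$$(\theta^{1/4},u,\zeta)=(1.69,\ 1.68,\ 0.386)\quad\text{and}\quad(1.668,\ 0.5,\ 0.5044).$$
To check these certificates, let $\Psi_b(v)=G(v)-w(v-u)(v^q-b^q)$. This function is concave by (7), since $w\ge G_0$. At any point $v_1$ with $\Psi_b'(v_1)\le0$, we therefore have
$$\sup_{v\ge0}\Psi_b(v)\le\Psi_b(v_1)-v_1\Psi_b'(v_1).$$
For $K=2$, the points $v_1=0.512$ and $v_1=6.4$ give the bounds $0.38598$ and $0.38530$ for the smaller and larger $b$, respectively. For $K=3$, the points $0.096$ and $2.5$ give $0.50436$ and $0.50095$. In both rows the guarantee is within $1\%$ of the lower bound.

**Conclusions.** Under a common BPR exponent, one system-optimum computation yields a nonnegative toll whose efficiency over a range of demands is guaranteed in advance. This guarantee is the best possible for affine latencies, for $K\le K_p$, and for networks with one congestible edge per path. Optimality here refers to the worst case over networks, and a particular network may admit a better toll. For general networks with $p>1$ and $K>K_p$, our bounds do not coincide, and the exact value of $\eta_p^\star(K)$ remains open.
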